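# Accurate Posterior Moments in High Dimension through the Hessian of the ELBO

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order method for black-box variational inference ends with access to the Hessian of the evidence lower bound (ELBO). Inverting that Hessian gives the "linear response" estimate of the posterior covariance. We determine when this estimate is right, for Gaussian variational families and smooth, strongly log-concave posteriors with sample size $n$. In any dimension $d$, it is consistent over a range of tilts of the posterior if and only if the ELBO gap is within $o(n)$ of an affine function of the tilt. The gap may diverge, and $d$ may exceed $n$. For $d\le cn$ we find the exact worst-case rates. The full-rank variational mean errs by $d^2/n^{3/2}$ posterior standard deviations. The variational covariance has relative error $d/n$, and linear response squares that error. Earlier bounds for the variational moments were larger by a factor of $d$ and required $d^2\lesssim n$. Variational credible intervals are therefore valid for $d=o(n^{3/4})$, and in general no further. For logistic and Poisson regression, we give bounds for arbitrary designs in terms of the fitted distribution alone.

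## 1 Introduction

Black-box variational inference (VI) replaces a posterior with the Gaussian that maximizes the ELBO. Regier, Jordan and McAuliffe [1] showed that Hessian-vector products can make this optimization fast. Their trust-region algorithm, TrustVI, often needs only tens of iterations. But the mean-field distributions fitted in their experiments can have the wrong variances even when the posterior is Gaussian.

The Hessian offers a remedy for that too. One more Newton solve at the optimum yields the linear response estimate of a posterior variance [2, 3, 4], and this step is now used together with trust-region optimizers [5]. Linear response is exact for Gaussian posteriors and often agrees with Markov chain Monte Carlo. Its general justification, however, is conditional: it assumes that variational means follow posterior means when the model is perturbed [4].

This article replaces that assumption with theorems. Theorem 1 bounds the error of linear response from above and below in terms of the ELBO gap per observation, with constants free of the dimension. A gap of many nats is harmless if it stays small relative to $n$ when the posterior is tilted. Theorems 2 and 3 give the rates in Table 1. They identify three worst-case thresholds: mean-field means are accurate for $d\ll n^{1/2}$, full-rank means for $d\ll n^{3/4}$, and linear response covariances for $d\ll n$. The Hessian can also be used to lift a mean-field fit from the first threshold to the second. Theorem 4 treats regression models.

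**Table 1.** Error bounds under Condition 1 with $k=5$. Means are measured in posterior standard deviations and covariances in relative operator norm. Starred rates are attained.

| estimate | range | mean | covariance |
|---|---|---|---|
| full-rank, earlier bound [6] | $d^2\le cn$ | $d^3/n^{3/2}$ | $d^2/n$ |
| full-rank | $d\le cn$ | $d^2/n^{3/2}$ ★ | $d/n$ ★ |
| full-rank, linear response | $d\le cn$ | unchanged | $d^2/n^2$ ★ |
| mean-field, linear response | $d\le cn$ | $d/n^{1/2}$ ★ | $d/n$ ★ |
| the same, recentered | $d\le cn$ | $d^2/n^{3/2}$ | unchanged |

Katsevich and Rigollet [6] give the closest earlier results. They observe that, at the optimal Gaussian, the log density ratio is orthogonal to polynomials of degree one and two. Our proof of Theorem 2 starts from their observation. They then work in the range $d^2\lesssim n$, where the whole posterior is nearly Gaussian. We also cover posteriors that are far from every Gaussian, where bounds based on a global distance [7] are uninformative. In exchange, we assume log-concavity and five derivatives, which [6] does not.

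For the Laplace method, Katsevich [8] analyzes a skew correction when $d^2\ll n$. Katsevich and Katsevich [9] give higher-order expansions that approach $d\ll n$. Those works do not analyze the variational optimum. A separate literature studies the cost of reaching that optimum [10, 11], including the spectrum of the ELBO's Hessian there [12]. We know of no earlier error bound for linear response that applies to general non-Gaussian posteriors in growing dimension.

## 2 Background

The posterior is $\pi\propto\exp(-V)$ on $\mathbb R^d$. Fix a partition of the coordinates into blocks. The variational distribution $q_\omega$, with $\omega=(m,S)$, is the law of $m+Se$. Here $e\sim\gamma=\mathcal N(0,I)$, and $S$ is symmetric, positive definite and block diagonal. Singleton blocks give the mean-field family, and one block gives the full-rank family. Up to a constant, the ELBO is
$$\mathcal L(\omega)=-\mathbb E\,V(m+Se)+\log\det S .$$

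For the convex $V$ considered here, $\mathcal L$ is strictly concave [13]. Its maximizer $q$ is characterized by
$$\mathbb E_q\nabla V=0,\qquad S^{-2}=\Pi\,\mathbb E_q\nabla^2V, \tag{1}$$
where $\Pi$ keeps the diagonal blocks (see [14]). Indeed, with $P=\Pi\,\mathbb E_q\nabla^2V$, Gaussian integration by parts turns stationarity in $S$ into $PS+SP=2S^{-1}$. The only solution is $P=S^{-2}$.

Given a statistic $\varphi$, let $\pi_\alpha\propto\exp(-V+\alpha\varphi)$ be the tilted posterior and $q_\alpha$ its variational optimum. The ELBO gap
$$G(\alpha)=\mathrm{KL}(q_\alpha\,\|\,\pi_\alpha)$$
is the log normalizing constant minus the maximized ELBO.

## 3 Linear response

The posterior variance of $\varphi$ equals $\frac{d}{d\alpha}\mathbb E_{\pi_\alpha}\varphi$. Linear response estimates it by $\mathrm{LR}_\alpha(\varphi)=\frac{d}{d\alpha}\mathbb E_{q_\alpha}\varphi$. By the implicit function theorem, Algorithm 1 computes this derivative at $\alpha=0$. The result does not depend on how the family is parameterized.

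**Algorithm 1** (linear response [4, 5]).

1. Maximize $\mathcal L$, for example with TrustVI.
2. At the maximizer, set $b=\nabla_\omega\mathbb E_{q_\omega}\varphi$.
3. Solve $-\nabla^2\mathcal L\,s=b$ using Hessian-vector products.
4. Return $\mathrm{LR}(\varphi)=b^\top s$.

We analyze the exact ELBO, so Monte Carlo error is not counted. The envelope theorem gives
$$G'(\alpha)=\mathbb E_{\pi_\alpha}\varphi-\mathbb E_{q_\alpha}\varphi,\qquad G''(\alpha)=\operatorname{Var}_{\pi_\alpha}\varphi-\mathrm{LR}_\alpha(\varphi). \tag{2}$$

Linear statistics $\varphi(z)=u\cdot z$ define a covariance estimate $\Sigma^{\rm LR}$. Write $w=a+Be$ for the displacement caused by a step $(a,B)$ in $\omega$. Then
$$u^\top\Sigma^{\rm LR}u=\max_{a,B}\Big\{2u\cdot a-\mathbb E\big[w^\top\nabla^2V(m+Se)\,w\big]-\operatorname{tr}(S^{-1}BS^{-1}B)\Big\}. \tag{3}$$

We also study the *recentered mean*
$$m^+=\arg\min_{m'}\ \mathbb E_{\mathcal N(m',\Sigma^{\rm LR})}V .$$
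Van Niekerk and Rue [15] use a correction of this kind with the Laplace covariance.

### 3.1 Notation

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries and $\|\cdot\|_{\rm op}$ is the multilinear operator norm. Brackets, as in $T[u]$, denote contraction. For a random tensor, $\|F\|_2^2=\mathbb E\|F\|^2$ and $\operatorname{sd}(F)=\|F-\mathbb EF\|_2$. Constants $c$ and $C$, and those hidden by $\lesssim$ and $O(\cdot)$, never depend on $d$ or $n$.

We use standard facts about a measure $\mu\propto\exp(-W)$ with $\nabla^2W\succeq\lambda I$ [16]. Lipschitz functions have Gaussian concentration. The Poincaré inequality $\operatorname{sd}(F)\le\lambda^{-1/2}\|\nabla F\|_2$ holds. So does the log-Sobolev inequality $\mathrm{KL}(\nu\|\mu)\le(2\lambda)^{-1}\mathbb E_\nu\|\nabla\log(\nu/\mu)\|^2$.

### 3.2 Conditions on the model

The first condition says that the average loss is smooth on a scale that does not shrink with $n$. It does not restrict $d$.

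**Condition 1.** $V=nv$, where $v\in C^k$ for some $k\ge3$. Everywhere, $\nabla^2v\succeq I$ and $\|\nabla^jv\|_{\rm op}\le K$ for $2\le j\le k$. The statistic $\varphi\in C^k$ has $\|\nabla^j\varphi\|_{\rm op}\le1$ for $1\le j\le k$.

The second is stated in units of posterior standard deviations.

**Condition 2.** $V\in C^5$ and $I\preceq\nabla^2V\preceq\kappa I$. There are positive $\delta$ and $\tau\in[\delta/\sqrt d,\delta]$ such that, everywhere, for unit vectors $u,u'$ and symmetric matrices $A$,
$$\begin{gathered}\|\nabla^3V[u]\|\le\delta,\qquad\|\nabla^4V[u]\|\le\delta^2,\qquad\|\nabla^4V[A]\|\le\delta^2\|A\|,\\ \|\nabla^{3+i}V[u,u']\|\le\tau\delta^i\quad(i=0,1,2).\end{gathered} \tag{4}$$

Suppose Condition 1 holds with $k=5$. Then the rescaled potential $nv(z/\sqrt n)$ satisfies Condition 2 with
$$\kappa=K,\qquad\delta=K\sqrt{d/n},\qquad\tau=K/\sqrt n. \tag{5}$$
To check this, use $\|T\|\le d^{(i-1)/2}\|T\|_{\rm op}$ for tensors of order $i$, and bound the nuclear norm of $A$ by $\sqrt d\|A\|$.

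## 4 Convergence to the posterior moments

### 4.1 Arbitrary dimension

A small function can have a large second derivative, so Equation 2 alone says nothing about accuracy. Lemmas 1 and 2 rule this out. They show that the posterior and the variational optimum both respond smoothly to tilts of order $n$, however many parameters there are.

Fix $\theta_0\in(0,1/2]$. With suprema over $|\alpha|\le n\theta_0$, define
$$\Gamma=\sup G,\qquad\Gamma^\circ=\inf_{\ell\text{ affine}}\sup|G-\ell|,\qquad\mathcal E=\sup\, n\big|\operatorname{Var}_{\pi_\alpha}\varphi-\mathrm{LR}_\alpha(\varphi)\big| .$$
For $\varphi=u\cdot z$ with $\|u\|=1$, the variance lies in $[1/(Kn),1/n]$, so $\mathcal E$ is a relative error.

**Theorem 1.** *Under Condition 1, there is $C=C(k,K,\theta_0)$ such that the following hold for every $d$, $n$ and block structure.*

*(a)* $\ \Gamma^\circ/n\le\mathcal E\le C(\Gamma^\circ/n)^{1-2/k}$.

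*(b) If $\Gamma\le n$, then* $|\mathbb E_\pi\varphi-\mathbb E_q\varphi|\le C(\Gamma/n)^{1-1/k}$.

*(c)* $\ n\big(\mathrm{LR}(\varphi)-\operatorname{Var}_\pi\varphi\big)\le C\big(G(0)/n\big)^{1/3}$.

By (a), $\mathcal E\to0$ if and only if $\Gamma^\circ=o(n)$. Exactness for Gaussian posteriors and linear statistics is the case of constant $G$. For large $k$, (b) bounds the error of the mean by nearly $\Gamma/\sqrt n$ standard deviations, whereas a transport inequality gives $\sqrt\Gamma$. Part (c) needs only the untilted gap: when that is $o(n)$, linear response cannot asymptotically overshoot.

*Proof.* Let $g(\theta)=G(n\theta)/n$. By Equation 2, $g'$ is the error of the mean and $g''$ is $n$ times the error of the variance. Lemmas 1 and 2 give $|g^{(j)}|\le C$ on $[-1/2,1/2]$ for $2\le j\le k$.

On $[-\theta_0,\theta_0]$, the Landau–Kolmogorov inequality [17, Ch. 2] states that
$$\|f^{(j)}\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{1-j/k}\|f^{(k)}\|_\infty^{j/k}\big),\qquad 0<j<k .$$
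Taylor's theorem gives $\Gamma^\circ/n\le\|g''\|_\infty=\mathcal E\le C$. Applying the inequality with $j=2$ to $g$ minus an affine function completes (a). Applying it with $j=1$ to $g$ gives (b).

Because $g\ge0$, for $0<s\le1/2$ we have
$$0\le g(s)+g(-s)\le2g(0)+s^2g''(0)+Cs^3 .$$
If $g(0)\le1/8$, letting $s\to g(0)^{1/3}$ gives (c). Otherwise (c) follows from $|g''|\le C$. ∎

In the two lemmas, $v_\theta=v-\theta\varphi$ and $|\theta|\le1/2$, so $\nabla^2v_\theta\succeq I/2$. Superscripts $(j)$ denote derivatives in $\theta$. If $X$ depends smoothly on $\theta$ and $1\le j\le k-1$, the chain rule gives
$$\big(\nabla v_\theta(X)\big)^{(j)}=\nabla^2v_\theta(X)X^{(j)}+F_j,\qquad\|F_j\|\le C\Big(1+\sum_{1\le i<j}\|X^{(i)}\|\Big)^j. \tag{6}$$

**Lemma 1.** *For $1\le j\le k-1$, $\big|(\mathbb E_{\pi_{n\theta}}\varphi)^{(j)}\big|\le C$.*

*Proof.* We differentiate a diffusion, in the spirit of Helffer and Sjöstrand [18]. With one Brownian motion $W$ for all $\theta$, let
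$$dX_t=-\nabla v_\theta(X_t)\,dt+\sqrt{2/n}\,dW_t,\qquad X_0=0 .$$
The noise is additive, so each path is $C^{k-1}$ in $\theta$. Its derivatives start at zero and satisfy
$$\tfrac{d}{dt}X_t^{(j)}=-\nabla^2v_\theta(X_t)X_t^{(j)}-F_j .$$
Hence $\sup_t\|X_t^{(j)}\|\le2\sup_t\|F_j\|$, which is at most $C$ by induction on $j$.

The first $k-1$ derivatives of $\mathbb E\varphi(X_t)$ are therefore bounded uniformly in $t$. Under strong convexity the law of $X_t$ converges to $\pi_{n\theta}$ in Wasserstein distance, so $\mathbb E\varphi(X_t)\to\mathbb E_{\pi_{n\theta}}\varphi$. Bounds on divided differences pass to the limit, which is smooth in $\theta$. ∎

**Lemma 2.** *For $1\le j\le k-1$, $\big|(\mathbb E_{q_{n\theta}}\varphi)^{(j)}\big|\le C$.*

*Proof.* Rescale $S$ so that $q_{n\theta}$ is the law of $X=m+Se/\sqrt n$. By the implicit function theorem, $m$ and $S$ are $C^{k-1}$ in $\theta$. For every step $(a,B)$, stationarity gives
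$$\mathbb E\big[\nabla v_\theta(X)\cdot(a+Be/\sqrt n)\big]=\tfrac1n\operatorname{tr}(S^{-1}B). \tag{7}$$
Equation 1 gives $S^{-2}=\Pi\,\mathbb E\nabla^2v_\theta(X)$, whose spectrum lies in $[1/2,K+1]$.

We show by induction that $\|X^{(j)}\|_2\le C$ for $j\le k-1$ and $\|S^{(j)}\|_{\rm op}\le C$ for $j\le k-2$. Note that
$$\|X^{(j)}\|_2^2=\|m^{(j)}\|^2+\|S^{(j)}\|^2/n .$$

Suppose both bounds hold below order $j$. The moments of the norm of a Gaussian vector are comparable, with dimension-free constants, so $\|F_j\|_2\le C$. Also,
$$(S^{-1})^{(j)}=-S^{-1}S^{(j)}S^{-1}+N_j,$$
where $N_j$ is a sum of products of $S^{-1}$ and at least two lower derivatives of $S$. Bound one derivative in Euclidean norm and all other factors in operator norm. This gives $\|N_j\|\le C\sqrt n$.

Differentiate Equation 7 $j$ times, and then set $(a,B)=(m^{(j)},S^{(j)})$. Since $\operatorname{tr}(S^{-1}BS^{-1}B)\ge0$,
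$$\tfrac12\|X^{(j)}\|_2^2\le\big(\|F_j\|_2+\|N_j\|/\sqrt n\big)\|X^{(j)}\|_2 .$$
Thus $\|X^{(j)}\|_2\le C$.

If $j\le k-2$, differentiate the formula for $S^{-2}$. Its first $j$ derivatives are bounded in operator norm, because $\Pi$ is a contraction in that norm. Cauchy's integral formula for the inverse square root, on a fixed contour around $[1/2,K+1]$, transfers the bounds to $S$. This completes the induction. The lemma follows from the chain rule for $\mathbb E\varphi(X)$. ∎

### 4.2 Sharp rates

We next bound the errors directly from the model. Lemma 3 expands the posterior moments around the variational optimum, and Lemma 4 expands linear response. The leading corrections to the covariance are identical.

Let $\mu$ and $\Sigma_\pi$ be the posterior mean and covariance, and put $\eta=\tau\delta^3\sqrt d$. Note that $\eta\ge\delta^4$. Constants in this subsection may depend on $\kappa$.

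**Theorem 2.** *Suppose Condition 2 holds and $\tau\delta^2\sqrt d\le c$.*

*(a) For the full-rank optimum $q=\mathcal N(m,\Sigma)$,*
$$\|m-\mu\|\lesssim\delta^3\sqrt d,\qquad\|\Sigma-\Sigma_\pi\|_{\rm op}\lesssim\delta^2+\eta,\qquad\|\Sigma^{\rm LR}-\Sigma_\pi\|_{\rm op}\lesssim\eta .$$
*For every $u$, the laws of $u\cdot z$ under $q$ and $\pi$ differ by $O(\delta+\delta^3\sqrt d)$ in total variation.*

*(b) For any block structure, with variational mean $m_0$, linear response covariance $\Sigma_0^{\rm LR}$ and recentered mean $m_0^+$,*
$$\|m_0-\mu\|\lesssim\delta\sqrt d,\qquad\|\Sigma_0^{\rm LR}-\Sigma_\pi\|_{\rm op}\lesssim\tau\delta\sqrt d,\qquad\|m_0^+-\mu\|\lesssim\delta^3\sqrt d .$$

Substituting Equation 5 gives Table 1.

*Proof.* By Equation 1, $\kappa^{-1}I\preceq\Sigma\preceq I$. Change variables so that $q=\gamma$. This preserves Inequalities 4 and gives $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. It changes each error by at most a constant factor. Part (a) now follows from Lemmas 3 and 4.

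For (b), interpolate linearly between the means and covariances of two Gaussians to obtain
$$\big|\mathbb E_{\mathcal N(m',\Sigma')}f-\mathbb E_\gamma f\big|\le\|m'\|\sup\|\nabla f\|+\tfrac12\|\Sigma'-I\|\sup\|\nabla^2f\|. \tag{8}$$
Let $m(\Sigma')$ minimize $\mathbb E_{\mathcal N(m',\Sigma')}V$ over $m'$. Taking $f=\partial_uV$ bounds the gradient of this objective at $m'=0$. By strong convexity,
$$\|m(\Sigma')\|\lesssim\delta\|\Sigma'-I\|. \tag{9}$$
The block optimum $q_0$ has covariance at most $\kappa I$, so $\|m_0\|\lesssim\delta\sqrt d$.

Write $H=\nabla^2V$ and $H_0=\mathbb E_{q_0}H$. Inequality 8 with $f=\partial_u^2V$, and then with $f=\langle A,H\rangle$, gives
$$\|H_0-I\|_{\rm op}\lesssim\tau\delta\sqrt d,\qquad\|H_0-I\|\lesssim\delta^2\sqrt d. \tag{10}$$

In Equation 3, setting $B=0$ gives a lower bound. For an upper bound, drop the trace term, use $a=\mathbb Ew$, and maximize over $w$ pointwise. The result, which holds in any linear coordinates, is
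$$H_0^{-1}\preceq\Sigma_0^{\rm LR}\preceq\mathbb E_{q_0}H^{-1}.$$
The two ends differ by
$$H_0^{-1}\,\mathbb E_{q_0}\big[(H-H_0)H^{-1}(H-H_0)\big]H_0^{-1}\preceq C\delta^2I,$$
by the Poincaré inequality for $Hu$. Since $\delta^2\le\tau\delta\sqrt d$, Inequalities 10 also hold with $\Sigma_0^{\rm LR}$ in place of $H_0$. Inequality 9 then gives $\|m_0^+\|\lesssim\delta^3\sqrt d$. Combining these bounds with (a) proves (b). ∎

**Lemma 3.** *Let $V$ satisfy Inequalities 4 and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$, with $\tau\in[\delta/\sqrt d,\delta]$ and $\tau\delta^2\sqrt d\le c$. Put $R=V-\|z\|^2/2$ and $T=\mathbb E_\gamma\nabla^3V$. Suppose*
$$\|\mathbb E_\gamma\nabla R\|+\|\mathbb E_\gamma\nabla^2R\|\le\delta^4 .$$
*Then $\|\mu\|\lesssim\delta^3\sqrt d$. For every unit $u$,*
$$u^\top\Sigma_\pi u=1+\tfrac12\|T[u]\|^2+O(\eta),$$
*and the law of $u\cdot(z-\mu)$ under $\pi$ is within $O(\delta)$ of $\mathcal N(0,1)$ in total variation.*

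Appendix A contains the proof.

**Lemma 4.** *Suppose $\gamma$ is the full-rank optimum. Let $T=\mathbb E_\gamma\nabla^3V$ and $U=\mathbb E_\gamma\nabla^4V$ satisfy $\|T[u]\|\le\delta\|u\|$ and $\|U[A]\|\le\delta^2\|A\|$, with $\delta\le1/2$. Then, for every unit $u$,*
$$u^\top\Sigma^{\rm LR}u=1+\tfrac12\|T[u]\|^2+O(\delta^4).$$

*Proof.* By Equation 1 and Gaussian integration by parts, the expression maximized in Equation 3 is
$$2u\cdot a-\|a\|^2-2\langle T[a],B\rangle-2\|B\|^2-\langle B,U[B]\rangle .$$
Regard $T$ as a map from vectors to symmetric matrices. Maximizing over $B$ and then over $a$ gives
$$\Sigma^{\rm LR}=\big(I-T^*(2+U)^{-1}T\big)^{-1}.$$
Expanding both inverses proves the lemma. ∎

### 4.3 Lower bounds

Equation 2 also supplies hard examples. It suffices to build a posterior whose gap disappears when it is tilted.

**Theorem 3.** *Fix $k\ge5$. There are $K$, $c$ and $n_0$ with the following property. If $n\ge n_0$ and $4\le d\le cn$, then each starred rate in Table 1 is attained, up to a constant factor, by a posterior satisfying Condition 1.*

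*Proof.* Let $p=\lfloor(d-1)/3\rfloor$. Split $z$ into a scalar $s$, a vector $y=(y_1,y_2,y_3)\in\mathbb R^{3p}$, and any leftover coordinates.

By Hoeffding's inequality and a net argument, some $p\times p\times p$ array of signs has operator norm $O(\sqrt p)$. Rescaling it gives a tensor $J$ with $\|J\|_{\rm op}\le1$ and $\|J\|^2\gtrsim p^2$. For the full-rank family, set $F=J[\cdot,y_2,y_3]$ and $\Gamma_*=d^2/n$. For the mean-field family, set $F=y_2$ and $\Gamma_*=d$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one up to $1/2$ and to zero from $1$ on. Define
$$v(z)=\tfrac12\|z\|^2+P(z),\qquad P(z)=a\,\chi(s^2)\,\chi(\|y\|^2)\;y_1\cdot F .$$
The first $k$ derivatives of $P$ have operator norm $O(a)$. Fix $a\in(0,1]$ so that $\|\nabla^2P\|_{\rm op}\le1/2$. Then $nv$ and all its linear tilts satisfy Condition 1 after a constant rescaling of $z$. Take $\varphi=s$, and let $\gamma_\theta$ be the Gaussian proportional to $\exp(-n\|z\|^2/2+n\theta s)$.

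*The gap at zero is large.* In the full-rank case, $P$ is unchanged by negating $s$ or any two blocks of $y$, and it is odd in $z$. In the mean-field case, $P$ is even in $z$ and odd in $y_1$. In each case the symmetries show that $\gamma_0$ satisfies Equation 1 and $\mathbb E_{\gamma_0}P=0$. Thus, for every distribution $\nu$,
$$G(0)=\log\mathbb E_{\gamma_0}\exp(-nP)\ge-n\,\mathbb E_\nu P-\mathrm{KL}(\nu\|\gamma_0).$$
Obtain $\nu$ from $\gamma_0$ by replacing $y_1$ with $y_1-aF$. The divergence is $\frac12na^2\mathbb E\|F\|^2$. Without the cutoffs, $-n\mathbb E_\nu P$ would be twice that. For $d\le cn$, both cutoffs equal one outside an event of probability $O(\exp(-c'n))$. By Cauchy–Schwarz,
$$G(0)\ge\tfrac12na^2\,\mathbb E\|F\|^2-O\big(n\exp(-c'n/2)\big)\gtrsim\Gamma_*,$$
because $\mathbb E\|F\|^2$ equals $\|J\|^2/n^2$ or $p/n$.

*The gap at $\pm2n$ is negligible.* The gradient of $P$ is bounded and vanishes for $|s|\ge1$. The log-Sobolev inequality gives
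$$G(\pm2n)\le n\,\mathbb E_{\gamma_{\pm2}}\|\nabla P\|^2\lesssim n\exp(-n/2).$$

By the mean value theorem, $|G'|\gtrsim\Gamma_*/n$ at some tilt and $|G''|\gtrsim\Gamma_*/n^2$ at some tilt. Posterior variances are of order $1/n$. By Equation 2, the first tilt has mean error $\gtrsim\Gamma_*/\sqrt n$ standard deviations. The second has relative linear response error $\gtrsim\Gamma_*/n$. These are four of the five rates.

For the last, take the untilted full-rank example in the coordinates of Lemma 3. Up to an exponentially small error, one block of $T$ is $aJ/\sqrt n$. So $\|T\|^2\gtrsim d^2/n$, and some coordinate vector $u$ has $\|T[u]\|^2\gtrsim d/n$. Lemma 3 gives $u^\top\Sigma_\pi u-1\gtrsim d/n$ once $c$ is small. ∎

In the untilted full-rank example, every Gaussian is at divergence $\gtrsim d^2/n$ from the posterior. For $n^{1/2}\ll d\ll n^{3/4}$ that divergence tends to infinity. Yet by Theorem 2, the variational distribution gets every linear marginal asymptotically right.

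## 5 Examples

### 5.1 Comparison to uncorrected VI and the mode

Linear response can succeed when the dimension is proportional to $n$. Consider a log-concave funnel, in which a global variable $s$ softly limits the scale of $n$ local variables $y$:
$$v(s,y)=\tfrac12\big(s^2+\|y\|^2\big)+\psi\big(\langle y\rangle-s\big),$$
where $\langle y\rangle=\sqrt{1+\|y\|^2}$ and $\psi(t)=\log(1+\exp t)$. Condition 1 holds for every $k$, with $\varphi=s$. By rotational symmetry in $y$, the full-rank optimum is mean-field at every tilt.

*The gap is bounded.* The coordinate $\partial_sv$ is Lipschitz, and $\nabla_yv=\lambda(z)y$ with $\lambda$ Lipschitz. Gaussian concentration therefore puts $\nabla v$ within $O(n^{-1/2})$ of an affine map in $L^2(q)$. By Equation 1, the closest affine map is $-\nabla\log q/n$. The same holds at every tilt, so the log-Sobolev inequality gives $\Gamma=O(1)$. By Theorem 1, for every $\epsilon>0$, linear response has relative error $O(n^{-1+\epsilon})$. The variational mean of $s$ errs by $O(n^{-1/2+\epsilon})$ standard deviations.

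*The uncorrected variance is wrong.* Let $\sigma^2=n\operatorname{Var}_qs$. Equation 1 gives $\mathbb E_qs\in[0,1]$ and puts both $\sigma^2$ and $\mathbb E_q\|y\|^2$ in $[1/K,1]$. Hence
$$\beta=\mathbb E_q\big[\psi''(\langle y\rangle-s)\,\|y\|^2/\langle y\rangle\big]\gtrsim1 .$$
Using $w=(a,by)/n$ in Equation 3, with scalars $a$ and $b$, gives
$$n\,\mathrm{LR}(s)\ge\max_{a,b}\{2a-a^2/\sigma^2+2ab\beta-Cb^2\}\ge\sigma^2+c .$$
So for large $n$, even the full-rank optimum underestimates the variance by a constant factor.

*The mode is wrong.* At the mode, $y=0$ and $s=\psi'(1-s)$. The variational mean solves $s=\psi'(r-s)+o(1)$ with $r\ge\sqrt{1+1/K}$. The solutions differ by at least a positive constant. The Laplace approximation is thus centered on the order of $\sqrt n$ standard deviations from the posterior mean.

### 5.2 Regression with an arbitrary design

Logistic and Poisson regression need not satisfy either condition globally. Both have the form
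$$V(z)=\sum_{i=1}^N\psi_i(x_i\cdot z)+\text{a convex quadratic},\qquad|\psi_i^{(j)}|\le K\psi_i''\quad(j=3,4,5). \tag{11}$$
This form allows Gaussian random effects of known variance. It also allows a flat prior if the posterior is proper.

Let $q=\mathcal N(m,\Sigma)$ be the full-rank optimum. Its accuracy is controlled by the largest fitted variance of a linear predictor,
$$h=\max_i\,x_i^\top\Sigma x_i .$$

**Theorem 4.** *There are $c$ and $C$, depending only on $K$, such that the following holds for every proper posterior of the form (11). If $h^3d\le c$ and $h\log N\le c$, then*
$$\|\Sigma^{-1/2}(m-\mu)\|\le Ch^{3/2}\sqrt d,\qquad\big\|\Sigma^{-1/2}(\Sigma^{\rm LR}-\Sigma_\pi)\Sigma^{-1/2}\big\|_{\rm op}\le Ch^2\sqrt d .$$
*Every linear marginal of $q$ is within $C(\sqrt h+h^{3/2}\sqrt d)$ of the posterior marginal in total variation.*

Appendix A contains the proof. The design need not be random, and the model need not be well specified. When $h\lesssim d/N$, the marginals are again asymptotically correct for $d=o(N^{3/4})$.

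## 6 Conclusions

The second-order information that speeds up variational inference also corrects its answers. For smooth, strongly log-concave posteriors, the accuracy of linear response is governed by the ELBO gap per observation, in any dimension. Gaussian variational inference gives valid credible intervals up to $d=o(n^{3/4})$, well past the point where the posterior can cease to be nearly Gaussian. The guarantees concern the exact optimum, and their constants are not optimized. They do not cover posteriors that fail to be log-concave, which include many hierarchical models with unknown variances.

## Appendix A Additional proofs

### Proof of Lemma 3

The fluctuations of $R$ may be large, so we do not expand $\exp(-R)$. Instead we show that $R$ stays nearly orthogonal to quadratics along a path from $\gamma$ to $\pi$. Iterating the Poincaré inequality is an idea taken from [19].

For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the density proportional to $\exp(-\|z\|^2/2-tR)$. Each of these measures is $\kappa^{-1}$-strongly log-concave, and
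$$\tfrac{d}{dt}\mathbb E_tf=-\operatorname{Cov}_t(f,R). \tag{12}$$
We omit the subscript when $t$ is fixed. Put $y=z-\mathbb Ez$ and $r=\nabla R-\mathbb E\nabla R$. The gradient of the potential has mean zero, so it equals $y+tr$.

For symmetric $A$, define $L_A=(y+tr)\cdot Ay-\operatorname{tr}A$. For functions $f$ and vector fields $F$, integration by parts gives
$$\operatorname{Cov}(z,f)=\mathbb E\nabla f-t\operatorname{Cov}(\nabla R,f), \tag{13}$$
$$\mathbb E[F\cdot Ay]=\langle A,\mathbb E\nabla F\rangle-t\,\mathbb E[F\cdot Ar], \tag{14}$$
$$\operatorname{Cov}(L_A,f)=\mathbb E[\nabla f\cdot Ay]. \tag{15}$$

Let $t_*\le1$ be the largest time such that $\|\mathbb E_t\nabla^2R\|_{\rm op}\le\delta$ on $[0,t_*]$. Steps 1–3 concern $t\le t_*$. Throughout, $u$ is a unit vector. Note that $\delta^3\le c$ and $\delta^4\le\eta\le c\delta$.

*Step 1: preliminary bounds.* The Poincaré inequality and the definition of $t_*$ give $\|\nabla^2R\,u\|_2\lesssim\delta$. Applying that inequality again gives
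$$\operatorname{Cov}(r)\preceq C\delta^2I,\qquad\|Ar\|_2\lesssim\delta\|A\|,\qquad\|Ay\|_2\lesssim\|A\| .$$

Let $\rho=\sup_{t\le t_*}\operatorname{sd}_t(R)$, which is finite. By Equation 12, $\|\mathbb E\nabla R\|\le\delta^4+C\delta\rho$. Hence $\rho\lesssim\sup_t\|\nabla R\|_2\lesssim\delta\sqrt d+\delta\rho$. Because $\delta$ is small,
$$\rho\lesssim\delta\sqrt d .$$

The function $\psi_A=\langle A,\nabla^2R\rangle$ is $\delta\|A\|$-Lipschitz. Applying Equation 12 to it gives
$$\|\mathbb E\nabla^2R\|\lesssim\delta^4+\delta\rho\lesssim\delta^2\sqrt d .$$

*Step 2: quadratics.* By Equations 15 and 14,
$$|\operatorname{Cov}(L_A,R)|=\big|\langle A,\ \mathbb E\nabla^2R-t\operatorname{Cov}(r)\rangle\big|\lesssim\delta^2\sqrt d\,\|A\|. \tag{16}$$

Let $Y=\nabla^2R\,Ay$. Its Jacobian $\nabla^3R[Ay]+\nabla^2R\,A$ has $L^2$ norm $O(\delta\|A\|)$. Its mean satisfies
$$|u\cdot\mathbb EY|\le\operatorname{sd}(\nabla^2R\,u)\,\|Ay\|_2\lesssim\delta\|A\| .$$
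Therefore $\|Y\|_2\lesssim\delta\|A\|$. Since $\nabla(r\cdot Ay)=Y+Ar$, we obtain $\operatorname{sd}(r\cdot Ay)\lesssim\delta\|A\|$.

Now, given $f$, set $b=\mathbb E\nabla f$ and $A=\mathbb E\nabla^2f$. Up to a constant,
$$f-b\cdot y-\tfrac12L_A=\big(f-b\cdot y-\tfrac12y\cdot Ay\big)-\tfrac t2\,r\cdot Ay .$$
The gradient and the Hessian of the function in parentheses have mean zero. Three applications of the Poincaré inequality give
$$\operatorname{sd}\big(f-b\cdot y-\tfrac12L_A\big)\lesssim\|\nabla^3f\|_2+\delta\|A\|. \tag{17}$$
Let $M=\sup_{t\le t_*}\|\operatorname{Cov}_t(z,R)\|$. Inequalities 16 and 17 yield
$$|\operatorname{Cov}(f,R)|\le M\|b\|+C\delta\sqrt d\,\big(\delta\|A\|+\|\nabla^3f\|_2\big). \tag{18}$$

*Step 3: the mean.* For $f=\partial_uR$ we have $\|b\|\le\delta$, $\|A\|\le\delta$ and $\|\nabla^3f\|\le\delta^2$. So
$$|\operatorname{Cov}(\partial_uR,R)|\le\delta M+C\delta^3\sqrt d .$$
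By Equation 12, $|\mathbb E\partial_uR|$ obeys the same bound plus $\delta^4$. Equation 13 with $f=R$ then gives $M\le2\delta M+C\delta^3\sqrt d$. Thus $M\lesssim\delta^3\sqrt d$.

For $f=\partial_u^2R$, the three quantities are at most $\tau$, $\tau\delta$ and $\tau\delta^2$. Inequality 18 and Equation 12 give
$$\|\mathbb E_t\nabla^2R\|_{\rm op}\le C\eta. \tag{19}$$
For small $c$ this is at most $\delta/2$, so continuity forces $t_*=1$. Finally, Equation 12 gives $\|\mu\|\le M\lesssim\delta^3\sqrt d$.

*Step 4: the covariance.* Fix $t=1$. Equation 13 gives
$$\mathbb E[yr^\top]=\mathbb E\nabla^2R-\operatorname{Cov}(r),\qquad\Sigma_\pi=I-\mathbb E\nabla^2R+\operatorname{Cov}(r). \tag{20}$$
Both $\mathbb E[yr^\top]$ and $\Sigma_\pi-I$ therefore have operator norm $O(\delta^2+\eta)$. By Inequality 19, it remains to compute $\operatorname{Var}f$ for $f=\partial_uR$.

Define $b$ and $A$ as in Step 2. Now $\|b\|\lesssim\eta$ and $\|A\|\le\delta$. Inequality 17 gives $\operatorname{Var}(f-\frac12L_A)\lesssim\eta^2+\delta^4\lesssim\eta$. Expanding this variance,
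$$\operatorname{Var}f=\operatorname{Cov}(f,L_A)-\tfrac14\operatorname{Var}L_A+O(\eta). \tag{21}$$

For the first term, two Poincaré inequalities give $\|\nabla f-b-Ay\|_2\lesssim\delta^2$. By Equations 15 and 14,
$$\operatorname{Cov}(f,L_A)=\|A\|^2-\mathbb E[\nabla f\cdot Ar]=\|A\|^2-\mathbb E[Ay\cdot Ar]+O(\delta^4)=\|A\|^2+O(\eta).$$

For the second, $\nabla L_A=Ay+Y+A(y+r)$. By Equations 15 and 20,
$$\operatorname{Var}L_A=2\|A\|^2+\mathbb E[Y\cdot Ay]+O(\eta).$$
Equation 14 gives
$$\mathbb E[Y\cdot Ay]=\mathbb E[\nabla\psi_A\cdot Ay]+\operatorname{tr}\big(A\,\mathbb E[\nabla^2R]\,A\big)-\mathbb E[Y\cdot Ar].$$
The bound on $\nabla^4V[A]$ implies $\operatorname{sd}(\nabla\psi_A)\lesssim\delta^3$. The three terms are thus $O(\delta^4)$, $O(\eta\delta^2)$ and $O(\delta^4)$. Equation 21 becomes $\operatorname{Var}f=\frac12\|A\|^2+O(\eta)$.

To replace $A$ with $T[u]$, note that $\langle B,\nabla^3R[u]\rangle$ is $\tau\delta\|B\|$-Lipschitz for every matrix $B$. By Equation 12, $\|A-T[u]\|\lesssim\tau\delta\rho\lesssim\eta/\delta$. Both matrices have norm at most $\delta$, so their squared norms differ by $O(\eta)$. Equation 20 now gives the stated expansion.

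*Step 5: the marginals.* For a Borel set $E$, Stein's equation
$$F'(x)-xF(x)=\mathbf 1_E(x)-\mathcal N(0,1)(E)$$
has a Lipschitz solution with $|F|\le\sqrt{\pi/2}$ [20, Ch. 2]. By Equation 13,
$$\mathbb E\big[F'(u\cdot y)-(u\cdot y)F(u\cdot y)\big]=\mathbb E\big[(u\cdot r)F(u\cdot y)\big]=O(\delta).$$
This is the total variation bound. ∎

### Proof of Theorem 4

Change variables so that $q=\gamma$, absorbing the shift into each $\psi_i$. Then $\|x_i\|^2\le h$. Put $w_i=\psi_i''(0)$. Because $|\psi_i'''|\le K\psi_i''$,
$$w_i\exp(-K|t|)\le\psi_i''(t)\le w_i\exp(K|t|).$$
Let $Q$ be the Hessian of the quadratic term. Since $\mathbb E_\gamma\nabla^2V=I$, the matrix $Q+\sum_iw_ix_ix_i^\top$ lies between $I/C$ and $CI$.

*A globally regular surrogate.* Fix a smooth $\zeta$ that is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. Let $\tilde\psi_i$ agree with $\psi_i$ on $[-1,1]$ and satisfy $\tilde\psi_i''=\psi_i''\circ\zeta$. These losses define $\tilde V$ and $\tilde\pi$. We have $I/C\preceq\nabla^2\tilde V\preceq CI$, and $|\tilde\psi_i^{(j)}|\lesssim w_i$ for $2\le j\le5$.

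For a tensor $B$ of order $j\ge1$,
$$\sum_iw_i\langle B,x_i^{\otimes j}\rangle^2\le h^{j-1}\sum_iw_i\|B[x_i]\|^2\lesssim h^{j-1}\|B\|^2 .$$
By duality, for any numbers $c_i$,
$$\Big\|\sum_iw_ic_i\,x_i^{\otimes j}\Big\|^2\lesssim h^{j-1}\sum_iw_ic_i^2 .$$
Together, these bounds give
$$\|\nabla^j\tilde V[B]\|\lesssim h^{(j-2)/2}\|B\|$$
for $3\le j\le5$ and $B$ of order one or two. So $\tilde V$ satisfies Inequalities 4 with $\delta=\tau=C\sqrt h$. The same argument applies to $\mathbb E_\gamma\nabla^3V$ and $\mathbb E_\gamma\nabla^4V$, because $\mathbb E|\psi_i^{(j)}(x_i\cdot e)|\lesssim w_i$.

*Gaussian expectations barely change.* For $j=1,2,3$, the difference $\psi_i^{(j)}-\tilde\psi_i^{(j)}$ vanishes on $[-1,1]$ and is $O(w_i\exp(C|t|))$. By Cauchy–Schwarz, its expectation at $x_i\cdot e$ has magnitude
$$O\Big(w_i\exp\big(-1/(4\|x_i\|^2)\big)\Big)=O\Big(w_i\|x_i\|\exp\big(-1/(8h)\big)\Big).$$
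Also, $\sum_iw_i\|x_i\|^2\lesssim d\le h^{-3}$. For small $c$ it follows that
$$\|\mathbb E_\gamma\nabla^j(V-\tilde V)\|\le h^3\qquad(j=1,2,3).$$
Apply Lemma 3 to $\tilde V$ and Lemma 4 to $V$. This proves the theorem with $\tilde\pi$ in place of $\pi$.

*The posterior barely changes.* Let $\Omega=\{z:\max_i|x_i\cdot z|\le1/3\}$. The mean of $\tilde\pi$ has norm $O(1)$, so Gaussian concentration gives
$$\tilde\pi(\Omega^c)\le2N\exp(-c'/h)\le h^8=:\epsilon .$$
The measures $\pi$ and $\tilde\pi$ are proportional on $3\Omega$.

For $\lambda\ge3$, let $\nu$ be $\pi$ conditioned on $\lambda\Omega$, and put $p(\lambda)=\nu((3\Omega)^c)$. Then $\nu(\Omega^c)\le p+\epsilon$. We now use Borell's argument [21]. The set $\frac12\Omega+\frac12(3\Omega)^c$ lies in $\Omega^c$, and $\nu$ is log-concave, so
$$(1-p-\epsilon)\,p\le(p+\epsilon)^2 .$$
This rules out $p=\epsilon$ when $\epsilon<1/6$. Since $p(3)=0$ and $p$ is continuous, $p(\lambda)<\epsilon$ for all $\lambda$. Letting $\lambda\to\infty$ gives $\pi((3\Omega)^c)\le\epsilon$. Hence $\pi$ and $\tilde\pi$ are within $\epsilon$ in total variation.

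For unit $u$, both measures therefore give probability at least $2/3$ to $\{|u\cdot z|\le C\}$. By Borell's lemma, a log-concave variable with this property has exponential tails with uniform constants. So $u\cdot z$ has a bounded fourth moment under both measures. Its first two moments then differ by $O(\sqrt\epsilon)=O(h^4)$, which is absorbed in the stated bounds. ∎
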